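\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}

\title{Universality and the edge of bifurcation\\ for the Kuramoto reservoir}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge of bifurcation, proposed by Chiba, Taniguchi and Sumi, is the principle that a reservoir computer works best just after a bifurcation. This paper tests the principle rigorously on a Kuramoto reservoir whose input gain depends affinely on the natural frequency, for uniform and Gaussian frequency distributions. Above the critical coupling $K_c$, we prove that the order parameters at a single instant determine the entire past of the input. Hence one fixed reservoir, with polynomial readouts, approximates every fading memory filter uniformly over inputs and over infinite time. Below $K_c$ this is impossible. We then find the exact asymptotics of the information stored in the order parameters at precision $\eps$, without linearizing the dynamics. For the uniform distribution it is $\cC(K)\log^2(1/\eps)$, where $\cC(K)$ is an explicit ratio of elliptic integrals that decreases strictly in $K$ and diverges at $K_c$. Thus the optimal coupling converges to the bifurcation point. For the Gaussian distribution it is $\log^2(1/\eps)/\log\log(1/\eps)$ for every $K>K_c$, so the edge gives no advantage at leading order.
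\end{abstract}

\section{Introduction}

A reservoir computer drives a fixed dynamical system with an input signal and trains only a static readout of the state. Two questions arise for any proposed reservoir: which input-output relations it can approximate, and how its parameters should be chosen.

The standard targets for the first question are the fading memory filters of Boyd and Chua \cite{BC}. Most universality theorems concern a family of reservoirs, from which a member is chosen according to the target and the accuracy (see \cite{BC,MNM,GO}, and \cite{AOR} for continuous-time networks). For one fixed reservoir with polynomial readouts, universality amounts to a separation property \cite{MNM,SAAA}, and the difficulty is to verify this property for a given nonlinear system. Recently, Ehlers et al.\ \cite{Eh} proved universality for a single optical device, in a limit where its dynamics is linear and with settings that depend on the accuracy.

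The best known answer to the second question is the edge of chaos, which is supported by simulations and mean-field calculations \cite{BN,TA}. Following a numerical study of a fluid reservoir \cite{GNN}, Chiba, Taniguchi and Sumi \cite{CTS} proposed the more general \emph{edge of bifurcation} and examined it for the Kuramoto model. They showed that the order parameters of the synchronized reservoir with input $u$ are
\begin{equation}\label{CTS}
r_n(t)=c_n\,e^{in(\Omega t+\alpha\int_0^tu(s)ds)},\qquad c_n\in\mathbb R .
\end{equation}
These functions are complete in $L^2$ over one revolution if $\Omega\ne0$, $\alpha$ is small and all $c_n\ne0$. Numerically, Kuramoto reservoirs predict chaotic signals above a critical coupling \cite{JNN}, and they perform especially well near a discontinuous transition \cite{CK,CTS}.

The completeness theorem of \cite{CTS} fits one target trajectory for one input. It does not provide a readout that works for all inputs, and it does not say that a coupling near the bifurcation is better than a large one. The purpose of this paper is to settle these two points. Since the state \eqref{CTS} records only one angle, the input must enter differently. We let its gain depend affinely on the natural frequency, and an arbitrarily small slope is enough. Our results are as follows.

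\begin{itemize}
\item {\bf (Approximation ability)} For $K>K_c$, formula \eqref{CTS} holds asymptotically with the constants $c_n$ replaced by fading memory functionals of the input. These functionals determine the whole input history (Theorem \ref{thm:main}). Hence the reservoir is universal for $K>K_c$ (Corollary \ref{cor:univ}), while it is not universal for $K<K_c$ (Theorem \ref{thm:sub}). The proof treats the Ott--Antonsen variable as the Weyl function of a Dirac operator whose potential is the past mean field.

\item {\bf (Edge of bifurcation)} We determine the asymptotics of the logarithm of the number of input histories that the order parameters distinguish at precision $\eps$ (Theorem \ref{thm:cap}). With this measure of performance, the edge of bifurcation holds for the uniform distribution (Corollary \ref{cor:edge}). For the Gaussian distribution the leading term does not depend on $K$.

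\item {\bf (Prediction and finite reservoirs)} Almost periodic and chaotic signals are predicted uniformly for all later times, with no tuning of the reservoir (Section \ref{sec:pred}). For the uniform distribution, the approximation theorem also holds for all later times with finitely many oscillators (Section \ref{sec:finite}).
\end{itemize}

\section{Kuramoto model}

The Kuramoto model is
\begin{equation}\label{KM}
\frac{d\theta_i}{dt}=\omega_i+\frac KN\sum_{j=1}^N\sin(\theta_j-\theta_i),\qquad i=1,\dots,N,
\end{equation}
with order parameters $r_n=N^{-1}\sum_je^{in\theta_j}$. We write $\omega=\Omega+x$, where $x$ has density $g$. As in \cite{CTS}, we consider two cases:
\[
{\rm (U)}\quad g=\tfrac12\mathbf 1_{[-1,1]},\qquad\qquad {\rm (G)}\quad g(x)=(2\pi)^{-1/2}e^{-x^2/2}.
\]
Other widths reduce to these by rescaling time. The critical coupling is $K_c=2/(\pi g(0))$.

We recall the synchronous state of the limit $N\to\infty$ (see \cite{St,CTS}). For $K>K_c$, the equation
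\begin{equation}\label{sc}
\frac1K=\int_{-1}^1\sqrt{1-s^2}\,g(Rs)\,ds
\end{equation}
has a unique solution $R=R(K)>0$, which is continuous and strictly increasing in $K$. The first order parameter is $r_*=R/K$. In case (G), $r_*\to0$ as $K\downarrow K_c$. In case (U) the transition is discontinuous: $R>1$, $r_*>\pi/4$, and $R\to1$ as $K\downarrow K_c$.

For $|z|\le1$, the \emph{Poisson measure with centre $z$} is the probability measure on the circle with moments $z^n$, $n\geq 0$. In the synchronous state $\rho_*$, the phases of the oscillators with frequency $\Omega+x$ have the Poisson measure with centre $z_*(-ix)$, where
\begin{equation}\label{zstar}
z_*(p)=\frac{R}{p+\sqrt{p^2+R^2}}.
\end{equation}
This function is holomorphic in $\Pi=\{\Re p>0\}$ and extends continuously to the boundary. For a bounded holomorphic function $F$ on $\Pi$, we use its boundary values to define
\[
\langle F\rangle=\int_{\mathbb R}F(-ix)\,g(x)\,dx .
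\]
Then $\langle z_*\rangle=r_*$. In case (G), Cauchy's theorem gives, for every $\gamma>0$,
\begin{equation}\label{contour}
\langle F\rangle=\frac1{i\sqrt{2\pi}}\int_{\gamma-i\infty}^{\gamma+i\infty}F(p)\,e^{p^2/2}\,dp .
\end{equation}

\section{Reservoir computing with the Kuramoto model}

Fix $\Omega,\alpha\in\mathbb R$, $0<\beta<1$ and $L>0$. The reservoir is
\begin{equation}\label{KMu}
\frac{d\theta_i}{dt}=\omega_i+\bigl(\alpha-\beta(\omega_i-\Omega)\bigr)u(t)+\frac KN\sum_{j=1}^N\sin(\theta_j-\theta_i).
\end{equation}
The model of \cite{CTS} is $\beta=0$. The choice $\alpha=-\beta\Omega$ is the frequency modulation $\omega_i\mapsto\omega_i(1-\beta u(t))$. The continuous limit is
\begin{equation}\label{CKM}
\begin{cases}
\partial_t\rho+\partial_\theta(\rho v)=0,\\
v=\Omega+\alpha u+(1-\beta u)x+K\Im(r_1e^{-i\theta}),\\
r_n(t)=\displaystyle\int_{\mathbb R}\int_0^{2\pi} e^{in\theta}\rho(d\theta,x,t)\,g(x)\,dx .
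\end{cases}
\end{equation}
A state is a measurable family of probability measures $\rho(\cdot,x)$, which is transported along characteristics. The initial value problem has a unique solution \cite{La}.

\medskip
\noindent{\bf Inputs, targets and readouts.} A \emph{signal} is an $L$-Lipschitz function $u:\mathbb R\to[0,1]$. Its \emph{history} at time $t$ is $u_t(s)=u(t+s)$, $s\le0$. The set $\cU$ of all histories is compact for locally uniform convergence. A \emph{fading memory filter} is a target $y_{\rm tar}(t)=\cF(u_t)$ with $\cF\in C(\cU)$.

The synchronized cluster rotates even when $u=0$, so we use readouts that are invariant under rotation:
\begin{equation}\label{readout}
y(t)=P\bigl(q_1(t),\dots,q_M(t)\bigr),\qquad q_n=\Re\bigl(r_n\overline{r_1}^{\,n}\bigr),
\end{equation}
where $P$ is a real polynomial. A linear function of the $r_n$ that is invariant under rotation is constant, so some nonlinearity is needed. The coefficients of $P$ are still found by linear regression. As in \cite{CTS}, the readout sees only the distribution of the phases at time $t$. It does not know which oscillator has which frequency.

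\begin{definition}
The reservoir \eqref{CKM} is \emph{universal} from an initial state if, for every $\cF\in C(\cU)$ and $\eps>0$, there are a readout \eqref{readout} and a time $T$ such that
\[
|y(t)-\cF(u_t)|<\eps\qquad\text{for all signals $u$ and all $t\ge T$}.
\]
\end{definition}

\begin{rem}
For $\beta=0$, formula \eqref{CTS} shows that two signals with the same integral over $[0,t]$ give the same order parameters at time $t$. Hence no readout of any kind makes that reservoir universal from $\rho_*$.
\end{rem}

\noindent{\bf Change of variables.} Put
\[
\varphi=\theta-\Omega t-\alpha\int_0^tu\,ds,\qquad \tau=\int_0^t(1-\beta u)\,ds,\qquad \kappa(\tau)=\frac K{1-\beta u(t)} .
\]
Then $K\le\kappa\le H:=K/(1-\beta)$, and the input is recovered from $\kappa$ by
\begin{equation}\label{recover}
t=\frac1K\int_0^\tau\kappa\,ds,\qquad u(t)=\frac1\beta\Bigl(1-\frac K{\kappa(\tau)}\Bigr).
\end{equation}
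A dot will denote $d/d\tau$. The characteristics of \eqref{CKM} are $\dot\varphi=x+\Im(he^{-i\varphi})$, where the \emph{mean field} $h$ is $\kappa$ times the average of $e^{i\varphi}$. Thus $z=e^{i\varphi}$ solves, with $p=-ix$,
\begin{equation}\label{Ric}
\dot z=-pz+\tfrac12\bigl(h-\bar hz^2\bigr).
\end{equation}
For imaginary $p$, the flow of \eqref{Ric} consists of automorphisms of the unit disc. It therefore maps Poisson measures to Poisson measures, and their centres also solve \eqref{Ric} \cite{OA,MMS}. For any complex $p$,
\begin{equation}\label{energy}
\frac d{d\tau}(1-|z|^2)=2(\Re p)|z|^2-\Re(\bar hz)\,(1-|z|^2).
\end{equation}

\section{Approximation ability}\label{sec:approx}

Unless a case is specified, the statements hold for both (U) and (G). The letters $C,c$ without subscripts denote positive constants that may change from line to line.

\begin{thm}\label{thm:main}
Let $K>K_c$. There are continuous functionals $c_n:\cU\to[-1,1]$, $n\ge1$, with $c_1\ge r_*$, that have the following properties.
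\begin{itemize}
\item[\rm(i)] The solution of \eqref{CKM} with initial state $\rho_*$ satisfies, for each $n$,
\[
r_n(t)=c_n[u_t]\,e^{in(\Omega t+\alpha\int_0^tu(s)ds)}+o(1)\qquad(t\to\infty),
\]
uniformly over all signals $u$.
\item[\rm(ii)] If $u,\tilde u\in\cU$ and $c_n[u]=c_n[\tilde u]$ for all $n$, then $u=\tilde u$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:univ}
If $K>K_c$, the reservoir is universal from $\rho_*$.
\end{cor}

\begin{thm}\label{thm:sub}
If $0<K<K_c$, the reservoir is not universal from any initial state. This remains true if all continuous functions of finitely many $r_n$ are allowed as readouts.
\end{thm}

\begin{rem}
(a) No smallness of $\alpha$, $\beta$ or $K-K_c$ is assumed. We do not treat $K=K_c$. Perturbations of the initial state $\rho_*$ are treated only in case (U), in Section \ref{sec:finite}.

(b) Statement (ii) depends on the frequency distribution. For the standard Lorentzian density, $\langle z^n\rangle=z(1)^n$. Hence $c_n=c_1^n$, and a single continuous functional cannot separate the points of $\cU$.
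\end{rem}

Until the proof of Theorem \ref{thm:sub}, we assume $K>K_c$. To prove Theorem \ref{thm:main}, we first solve \eqref{Ric} for a prescribed real mean field.

\begin{lem}\label{lem:ric}
Let $h:(-\infty,0]\to[-H,H]$ be measurable. For $p\in\Pi$, equation \eqref{Ric} has exactly one solution $z_h(\tau,p)$ on $(-\infty,0]$ with $|z_h|\le1$. It is the limit, as $T\to\infty$, of the solutions started at time $-T$ from any point of the closed disc. It is holomorphic in $p$, is real for real $p$, and satisfies $|z_h|<1$ and
\begin{equation}\label{duh}
z_h(\tau,p)=\frac12\int_0^\infty e^{-ps}\bigl[h(1-z_h^2)\bigr](\tau-s)\,ds,\qquad |z_h|\le\frac H{\Re p}.
\end{equation}
The real numbers $\langle z_h(\tau,\cdot)^n\rangle$ are continuous under weak-$*$ convergence of $h$, and
\[
\cR[h](\tau):=\langle z_h(\tau,\cdot)\rangle
\]
is Lipschitz in $\tau$.
\end{lem}

\begin{proof}
Put $\gamma=\Re p$ and $w=1-|z|^2$. By \eqref{energy}, the closed disc is forward invariant, and in it $\dot w\ge2\gamma-(2\gamma+H)w$. Hence $w\ge c(\gamma)>0$ after unit time. Two distinct solutions in the open disc satisfy
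\[
\frac d{d\tau}\log\frac{|z-\tilde z|^2}{w\tilde w}=-2\gamma\Bigl(1+\frac{|z|^2}w+\frac{|\tilde z|^2}{\tilde w}\Bigr)\le-2\gamma .
\]
This gives uniqueness, and convergence as $T\to\infty$ locally uniformly in $p$. Formula \eqref{duh} is variation of constants.

The function $z_h(\cdot,p)$ has Lipschitz constant at most $|p|+H$, which gives the last assertion. If $h_k\to h$ weakly-$*$, every locally uniform limit point of $z_{h_k}(\cdot,p)$ solves the equation for $h$. Hence $z_{h_k}\to z_h$ pointwise. Bounded pointwise convergence in $\Pi$ implies weak-$*$ convergence of boundary values, so $\langle z_{h_k}^n\rangle\to\langle z_h^n\rangle$.
\end{proof}

Note that $h\equiv R$ gives $z_h=z_*$ and $\cR[h]=r_*$. We have to solve $h=\kappa\cR[h]$. The next two lemmas prepare this in case (U).

\begin{lem}\label{lem:lock}
In case {\rm(U)}, let $R\le h\le H$. For $|x|\le1$ we have $z_h(\tau,-ix)=e^{i\varphi_h(\tau,x)}$, where
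\begin{equation}\label{stieltjes}
\tan\frac{\varphi_h(\tau,x)}2=x\,f_h(\tau,x^2),\qquad f_h(\tau,\lambda)=\int_{[0,R^{-2}]}\frac{d\nu(s)}{1-s\lambda},
\end{equation}
and $\nu=\nu_{h,\tau}$ is a positive measure with mass in $[\frac1{2H},\frac1{2R}]$. The function $\varphi_h$ solves $\dot\varphi=x-h\sin\varphi$. It is odd and strictly increasing in $x$, and $|\varphi_h|\le\arcsin(|x|/R)$. If $h\le\tilde h\le H$, then $\cR[h]\le\cR[\tilde h]$.
\end{lem}

\begin{proof}
With $p=-ix$, the function $m=i(1-z)/(1+z)$ satisfies
\begin{equation}\label{meq}
\dot m=\frac x2(1+m^2)-hm .
\end{equation}
Start it from $m=0$, that is $z=1$, at time $-T<\tau$. If $\Im x>0$, then $|z(\tau)|<1$ and so $\Im m(\tau)>0$. If $-R<x<R$, the interval $[-1,1]$ is invariant under \eqref{meq}. Thus $m(\tau,\cdot)$ maps the upper half-plane to itself, and it is holomorphic, real and odd on $(-R,R)$. The measure in its Nevanlinna representation is therefore symmetric and has no mass in $(-R,R)$. Pairing the points $\pm s^{-1/2}$, we obtain
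\[
m(\tau,x)=\int_{[0,R^{-2}]}\frac{x\,d\nu_T(s)}{1-sx^2},\qquad \nu_T\ge0 .
\]
The mass of $\nu_T$ is $a=\partial_xm(\tau,0)$, which solves $\dot a=\frac12-ha$ with $a(-T)=0$. Let $T\to\infty$. By Lemma \ref{lem:ric}, all weak limits of $\nu_T$ define the same function, and this proves \eqref{stieltjes} with the bounds on the mass. Oddness and strict monotonicity follow from \eqref{stieltjes}.

By construction, $\varphi_h$ is the limit of the solutions of $\dot\varphi=x-h\sin\varphi$ started from $0$. For $0\le x\le1$, scalar comparison gives $0\le\varphi_{\tilde h}\le\varphi_h\le\arcsin(x/R)$. Since $\cR[h]=\int_0^1\cos\varphi_h\,dx$, the last assertion follows.
\end{proof}

The next estimate is a uniform version of the stability criterion for locked states in \cite{MS}. Inner products and unmarked integrals are taken with respect to $g(x)dx$.

\begin{lem}\label{lem:coer}
In case {\rm(U)}, let $\phi$ be odd with $|\phi(x)|\le\arcsin(|x|/R)$, and put
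\[
(\cL_\phi\xi)(x)=\int\cos\bigl(\phi(x)-\phi(x')\bigr)\bigl(\xi(x)-\xi(x')\bigr)g(x')\,dx' .
\]
Then $(\cL_\phi\xi,\xi)\ge(1-R^{-2})\|\xi\|_2^2$ for every real $\xi$ with mean zero.
\end{lem}

\begin{proof}
Put $b=\sqrt{1-R^{-2}}$, so that $\cos\phi\ge b$. We have
\[
(\cL_\phi\xi,\xi)=\int\cos\phi\int\xi^2\cos\phi-\Bigl(\int\xi\cos\phi\Bigr)^2-\Bigl(\int\xi\sin\phi\Bigr)^2,
\]
so the even and odd parts of $\xi$ can be treated separately. For even $\xi$, this equals
\[
\frac12\iint\cos\phi(x)\cos\phi(x')\bigl(\xi(x)-\xi(x')\bigr)^2\ge b^2\|\xi\|_2^2 .
\]
For odd $\xi$, the Cauchy--Schwarz inequality bounds it below by $\int\xi^2\cos\phi$ times
\[
\int\Bigl(2\cos\phi-\frac1{\cos\phi}\Bigr)\ge\int_0^1\frac{1-2x^2/R^2}{\sqrt{1-x^2/R^2}}\,dx=b .\qedhere
\]
\end{proof}

In case (G) some oscillators drift, and no comparison principle holds for a single oscillator. It is restored by the Gaussian average.

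\begin{lem}\label{lem:gauss}
In case {\rm(G)}, the following hold.
\begin{itemize}
\item[\rm(a)] If $0\le h\le\tilde h\le H$, then $\cR[h]\le\cR[\tilde h]$.
\item[\rm(b)] For $0<\mu<1$, there is $c>0$ such that $\cR[\mu h]\ge\mu\cR[h]+c$ whenever $R\le h\le H$.
\end{itemize}
\end{lem}

We use these facts from \cite[Chapters 1--3, 6, 7]{SSV}. The completely monotone (CM) functions of $\lambda>0$ are the Laplace transforms of positive measures on $[0,\infty)$. They are closed under products, positive mixtures and pointwise limits. A \emph{complete Bernstein function} $B$ is one that is positive on $(0,\infty)$, is holomorphic off $(-\infty,0]$, and has $\Im B\ge0$ for $\Im\lambda>0$. For such $B$, the function $e^{-B}$ is CM. If also $B(+\infty)=\infty$, then $1/B$ is the Laplace transform of a strictly positive nonincreasing function.

\begin{proof}
For $F$ bounded and holomorphic in $\Pi$, put $\Theta_F(t)=\frac1\pi\int_{\mathbb R} F(-ix)e^{-tx^2}dx$. This is continuous for $t>0$, and $\langle F\rangle=\sqrt{\pi/2}\,\Theta_F(1/2)$. By Poisson's formula,
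\begin{equation}\label{laplace}
\int_0^\infty e^{-\lambda t}\Theta_F(t)\,dt=\frac{F(p)}p,\qquad p=\sqrt\lambda .
\end{equation}
Hence $\langle F\rangle\ge0$ whenever $F/p$ is CM in $\lambda$.

Write $z_h=\tanh(\varrho/2)$ with $|\Im\varrho|<\pi/2$, so that $\dot\varrho=h-p\sinh\varrho$. The functions $M_\pm=pe^{\pm\varrho}$ satisfy $\dot M_\pm=\pm hM_\pm+\frac12(\lambda-M_\pm^2)$. Hence
\[
\frac d{d\tau}\Im M_\pm=(\pm h-\Re M_\pm)\Im M_\pm+\tfrac12\Im\lambda .
\]
Start from $z=0$, that is $M_\pm=\sqrt\lambda$, at time $-T$, and let $T\to\infty$. We find $\Im M_\pm\ge0$ for $\Im\lambda>0$. Thus $B(\tau)=p\cosh\varrho(\tau)$ is a complete Bernstein function of $\lambda$.

From now on $p>0$. Put
\[
A=\frac1{p+B}=\frac{1-z_h^2}{2p},\qquad (\cG\eta)(\tau)=\int_{-\infty}^\tau\eta(s)\exp\Bigl(-\int_s^\tau B\Bigr)ds .
\]
The function $A$ is CM, and $\cG\eta$ is CM if each $\eta(s)$ is CM. Since $B\ge p$, the bounded solution $\varrho$ depends smoothly on $h\in L^\infty$. Its derivative in the direction $\eta$ is $\cG\eta$, and that of $z_h$ is $pA\,\cG\eta$. Integrating along the segment from $h$ to $\tilde h$ shows that $(z_{\tilde h}-z_h)/p$ is CM. This proves (a).

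Integrating from $0$ to $h\ge0$ in the same way shows that $\varrho$ is CM. By its power series, $\cosh\varrho-1$ is CM too. Next, $\frac d{d\tau}\sinh\varrho=h\cosh\varrho-B\sinh\varrho$, so that $z_h=pA\sinh\varrho=pA\,\cG(h\cosh\varrho)$. Therefore
\[
z_h-\frac d{da}z_{ah}\Big|_{a=1}=pAV,\qquad V:=\cG\bigl(h(\cosh\varrho-1)\bigr),
\]
and $V$ is CM. Let $A_a,V_a$ be these functions for the field $ah$. Integrating the derivative of $z_{ah}/a$, we see that $F=z_{\mu h}-\mu z_h$ satisfies
\begin{equation}\label{sublin}
\frac Fp=\mu\int_\mu^1A_aV_a\,\frac{da}{a^2}.
\end{equation}

Now let $R\le h\le H$. For the fields $ah$, scalar comparison gives $\mu R\le p\sinh\varrho\le H$. Hence $V_a\ge c\lambda^{-3/2}$ for $\lambda\ge1$. So the measure that represents $V_a$ gives positive mass to $[0,1/4]$. The function that represents $A_a$ has a positive lower bound on $(0,1]$. Their convolution therefore has a positive lower bound on $(1/4,1)$. By \eqref{laplace}, \eqref{sublin} and continuity, so does $\Theta_F$. Thus $\cR[\mu h](0)>\mu\cR[h](0)$. The set $\{R\le h\le H\}$ is weakly-$*$ compact and invariant under time shifts, so Lemma \ref{lem:ric} gives a uniform constant $c$.
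\end{proof}

\begin{lem}\label{lem:echo}
For each measurable $\kappa:(-\infty,0]\to[K,H]$, the equation $h=\kappa\cR[h]$ has exactly one solution with $R\le h\le H$. If $\kappa_k\to\kappa$ pointwise, the solutions converge weakly-$*$.
\end{lem}

\begin{proof}
Put $h_0=R$ and $h_{j+1}=\kappa\cR[h_j]$. Then $h_1=\kappa r_*\ge h_0$. Since $\cR$ preserves order and $\cR\le1$, the sequence increases and stays below $H$. Its limit is a solution by Lemma \ref{lem:ric}.

Let $h,\tilde h$ be two solutions. In case (U), both $\varphi_h$ and $\varphi_{\tilde h}$ solve
\begin{equation}\label{phieq}
\dot\varphi(x)=x+\kappa\int\sin\bigl(\varphi(x')-\varphi(x)\bigr)g(x')\,dx' .
\end{equation}
Their difference $\xi=\varphi_{\tilde h}-\varphi_h$ is odd and satisfies $\dot\xi=-\kappa\int_0^1\cL_{\varphi_h+s\xi}\,\xi\,ds$. By Lemma \ref{lem:coer}, $\|\xi\|_2$ decays at a fixed exponential rate. It is bounded on $(-\infty,0]$, so it vanishes, and $h=\tilde h$.

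In case (G) we use the usual argument for monotone sublinear maps. Suppose that $\mu=\inf\tilde h/h$ is less than $1$. Lemma \ref{lem:gauss} gives
\[
\tilde h\ge\kappa\cR[\mu h]\ge\mu h+Kc\ge(\mu+Kc/H)\,h,
\]
which contradicts the definition of $\mu$. Hence $\tilde h\ge h$, and equality follows by symmetry.

Finally, by Lemma \ref{lem:ric}, every weak-$*$ limit point of the solutions for $\kappa_k$ solves the equation for $\kappa$. Uniqueness then gives convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
For a measurable $u:(-\infty,0]\to[0,1]$, form $\kappa$, take $h$ from Lemma \ref{lem:echo}, and define
\[
c_n[u]=\langle z_h(0,\cdot)^n\rangle .
\]
Then $c_1=\cR[h](0)\ge r_*$. If measurable inputs $u_k$ converge locally uniformly to $u\in\cU$, then $\kappa_k\to\kappa$ pointwise, and hence $c_n[u_k]\to c_n[u]$. In particular $c_n$ is continuous on $\cU$. Since $\cU$ is compact, it also follows that
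\begin{equation}\label{wash}
\sup_{u\in\cU}\bigl|c_n[u\mathbf 1_{[-t,0]}]-c_n[u]\bigr|\to0\qquad(t\to\infty).
\end{equation}

Given a signal, replace it by $0$ for $t<0$. Lemma \ref{lem:echo}, applied on each half-line, gives a solution $h$ on $\mathbb R$, and $h=R$ for $\tau<0$. Thus $z_h(0,\cdot)=z_*$. For $\tau\ge0$, the function $z_h$ is therefore continuous up to $p=-ix$ and solves \eqref{Ric} there. The Poisson measures with centres $z_h(\tau,-ix)$ are the transport of $\rho_*$ by the field $h$, and their own mean field is $\kappa\cR[h]=h$. Hence they form the solution of \eqref{CKM} in the variable $\varphi$. This gives the formula in (i) exactly, with $c_n[u_t\mathbf 1_{[-t,0]}]$ in place of $c_n[u_t]$. Now apply \eqref{wash}.
\end{proof}

For (ii) we need a Borg--Marchenko theorem. Equation \eqref{Ric} is the Riccati equation of a Dirac system, for which such theorems are known \cite{CG}. We include a short proof in the manner of Simon \cite{Si}.

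\begin{lem}\label{lem:BM}
If $h,\tilde h:(-\infty,0]\to[-H,H]$ are Lipschitz and $z_h(0,\cdot)=z_{\tilde h}(0,\cdot)$, then $h=\tilde h$.
\end{lem}

\begin{proof}
Write $z=z_h$ and $\tilde z=z_{\tilde h}$, and let $\Re p\ge H$. Integrating the linear term of \eqref{duh} by parts gives $\sup_\tau|z|\le C/|p|+\frac12\sup_\tau|z|$. Hence $z$ and $\tilde z$ are $O(1/|p|)$, uniformly in $\tau$. The difference $D=z-\tilde z$ satisfies
\[
\dot D=-\Bigl(p+\frac h2(z+\tilde z)\Bigr)D+\frac{h-\tilde h}2(1-\tilde z^2),\qquad D(0)=0 .
\]
Fix $T>0$ and put $\Delta(s)=(h-\tilde h)(-s)$. Integration over $[-T,0]$ gives
\[
\int_0^Te^{-ps}\Delta(s)\bigl(1+b(s,p)\bigr)ds=e^{-pT}b_T(p),
\]
where $b$ and $b_T$ are holomorphic in $p$ and are $O(1/|p|)$, uniformly in $s$. By the Paley--Wiener theorem, $b(s,\cdot)$ is the Laplace transform of a function $k(s,\cdot)$ with $\sup_s\int_0^\infty e^{-2Ht}|k(s,t)|^2dt<\infty$. Likewise, the right side is the transform of a function supported in $[T,\infty)$. Therefore
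\[
\Delta(t)+\int_0^tk(s,t-s)\Delta(s)\,ds=0\qquad\text{for a.e. }t\in(0,T).
\]
This is a homogeneous Volterra equation with square integrable kernel, so $\Delta=0$ on $(0,T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii)]
The mean fields $h,\tilde h$ of $u,\tilde u$ are Lipschitz, because $\kappa$ and $\cR[h]$ are. It suffices to show that $z=z_h(0,\cdot)$ equals $\tilde z=z_{\tilde h}(0,\cdot)$. Indeed, Lemma \ref{lem:BM} then gives $h=\tilde h$, the field determines $\kappa=h/\cR[h]$, and $\kappa$ determines $u$ by \eqref{recover}.

\smallskip
\noindent{\bf Case (U).} The $c_n$ are the Fourier coefficients of the distribution of $\varphi_h(0,x)$. Since $\varphi_h(0,\cdot)$ is continuous and increasing, with values in $[-\pi/2,\pi/2]$, it is determined by this distribution. Hence $z=\tilde z$ on a boundary interval of $\Pi$, and so everywhere.

\smallskip
\noindent{\bf Case (G).} By \eqref{duh}, $pz(p)\to b:=h(0)/2>0$ as $p\to\infty$ in any sector $|\arg p|\le\vartheta<\pi/2$. Let $|w|$ be large and $|\arg w|\le2\pi/5$. By Rouch\'e's theorem, the equation $1/z(p)=w$ has exactly one solution $p=Y(w)$ in the disc $|p-bw|<b|w|/10$. The function $Y$ is holomorphic, is real for real $w$, and satisfies $Y(w)/w\to b$. Define $\tilde Y$ from $\tilde z$ in the same way.

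Take $a>0$ large and put $\Sigma=\{|\arg(w-a)|<\pi/3\}$. Since $e^{p^2/2}$ decays in the directions $\pi/4<|\arg p|\le\pi/2$, the contour in \eqref{contour} can be moved to $Y(\partial\Sigma)$. With $E(p)=\int_0^pe^{s^2/2}ds$, we obtain
\[
i\sqrt{2\pi}\,c_n[u]=\int_{\partial\Sigma}w^{-n}\,dE(Y(w)),
\]
and similarly for $\tilde u$. Put
\[
D(w)=\frac{E(Y(w))-E(\tilde Y(w))}w .
\]
Near the directions $\arg p=\pm\pi/3$ we have $E(p)=\pm i\sqrt{\pi/2}+O(e^{-c|p|^2})$. Hence
\begin{equation}\label{decay}
|D(w)|\le Ce^{-c|w|^2}\qquad\text{within distance $1$ of }\partial\Sigma .
\end{equation}
After integration by parts, the hypothesis becomes $\int_{\partial\Sigma}w^{-n}D(w)\,dw=0$ for all $n\ge1$.

It follows that the Cauchy integral of $D$ over $\partial\Sigma$ vanishes near $0$, and hence in the whole exterior of $\Sigma$. By the jump formula it equals $D$ inside $\Sigma$, up to the sign of the orientation. Together with \eqref{decay}, this shows that $D$ is bounded in $\Sigma$.

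The map $w\mapsto(w-a)^{3/2}$ turns $D$ into a bounded holomorphic function on a half-plane with boundary values $O(e^{-c|t|^{4/3}})$. Its logarithmic integral against $dt/(1+t^2)$ is $-\infty$, so $D=0$. Since $E$ is strictly increasing on $\mathbb R$, we get $Y=\tilde Y$ on $(a,\infty)$. Thus $z=\tilde z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:univ}]
By (i), $q_n(t)-(c_nc_1^n)[u_t]\to0$ uniformly over signals. By (ii) and $c_1>0$, the continuous functionals $c_nc_1^n$ separate the points of $\cU$. By the Stone--Weierstrass theorem, polynomials in them are dense in $C(\cU)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Take a constant input so small that $\kappa<K_c$. We show that the time average of $|r_n|^2$ tends to $0$ for every $n\ge1$. The time average of any readout then has the same limit for all such inputs, so the target $\cF(u)=u(0)$ cannot be approximated. In case (G), the decay of the order parameter for regular data is due to Dietert \cite{Di}. The argument below uses the classical trace inequality for Dirac systems (see \cite{De}), whose proof we recall.

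The mean field $h$ is now complex, bounded and Lipschitz. Fix $T>0$, and let $\|h\|$ be its norm in $L^2(0,T)$. Let $z(\tau,p)$ solve \eqref{Ric} with $z(0,p)=0$, and put
\[
Z(x)=|z(T,-ix)|,\qquad J(p)=\int_0^T\Re(\bar hz)\,d\tau .
\]
By \eqref{energy}, $J$ is a nonnegative harmonic function on $\Pi$ with boundary values $-\log(1-Z^2)$. It therefore dominates the Poisson integral of these values. Variation of constants gives $pJ(p)\to\|h\|^2/2$ as $p\to+\infty$. Hence $\int_{\mathbb R}-\log(1-Z^2)\,dx\le\frac\pi2\|h\|^2$, and so
\[
\int Z^2g\,dx\le\int-\log(1-Z^2)\,g\,dx\le\frac{\|h\|^2}{K_c}.
\]
The flow up to time $T$ is a disc automorphism that sends $0$ to $z(T,-ix)$. Thus, along each characteristic,
\[
\int_0^T\Re(\bar he^{i\varphi})\,d\tau=-\log\frac{\partial\varphi(T)}{\partial\varphi(0)}\le\log\frac{1+Z}{1-Z}\le-\log(1-Z^2)+2Z .
\]
Averaging over the initial state gives $\|h\|^2/\kappa\le\|h\|^2/K_c+2\|h\|/\sqrt{K_c}$. Therefore $h\in L^2(0,\infty)$, and $h(\tau)\to0$.

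For fixed $S$ and $0\le s\le S$, we now have $\varphi(\tau+s)=\varphi(\tau)+xs+o(1)$ as $\tau\to\infty$, uniformly over characteristics. Hence, in the time variable $\tau$,
\[
|r_n(\tau+s)|=\Bigl|\int e^{inxs}a_\tau(x)g(x)\,dx\Bigr|+o(1),\qquad |a_\tau|\le1 .
\]
Plancherel's theorem gives $\limsup_{\tau\to\infty}\int_\tau^{\tau+S}|r_n|^2\le2\pi\int g^2dx$. Since $S$ is arbitrary, the time average of $|r_n|^2$ tends to $0$.
\end{proof}

\section{Edge of bifurcation}\label{sec:edge}

With exact measurements, every $K>K_c$ gives a universal reservoir. To compare couplings, we measure the order parameters with finite precision.

\begin{definition}
For $K>K_c$, put $d(u,\tilde u)=\sup_n|c_n[u]-c_n[\tilde u]|$. The \emph{capacity} $I_K(\eps)$ is the logarithm of the largest number of histories in $\cU$ whose mutual distances $d$ exceed $\eps$.
\end{definition}

This is the $\eps$-capacity of Kolmogorov and Tikhomirov \cite{KT}. It quantifies the separation property: $e^{I_K(\eps)}$ is the largest number of histories that can be told apart when each $c_n$ is read with an error of at most $\eps/2$. We write $\ell=\log(1/\eps)$. Let $\mathbf K(k)$ be the complete elliptic integral of the first kind, and put $\mathbf K'(k)=\mathbf K(\sqrt{1-k^2})$.

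\begin{thm}\label{thm:cap}
Let $K>K_c$ and $\eps\to0$.
\begin{itemize}
\item[\rm(i)] In case {\rm(U)},
\[
I_K(\eps)=\bigl(\cC(K)+o(1)\bigr)\ell^2,\qquad \cC(K)=\frac{\mathbf K(k)}{2\pi\,\mathbf K'(k)},
\]
where $k=1/R(K)$ is the root in $(0,1)$ of $\arcsin k+k\sqrt{1-k^2}=2/K$. The same asymptotic formula holds for $\sup_{\tilde K\ge K}I_{\tilde K}(\eps)$.
\item[\rm(ii)] In case {\rm(G)},
\[
I_K(\eps)=\bigl(1+o(1)\bigr)\frac{\ell^2}{\log\ell}.
\]
\end{itemize}
\end{thm}

\begin{cor}[\bf edge of bifurcation]\label{cor:edge}
In case {\rm(U)}, $\cC$ is strictly decreasing on $(K_c,\infty)$, and
\[
\cC(K)\sim\frac1{3\pi^2}\log\frac1{K-K_c}\qquad(K\downarrow K_c).
\]
Given $K_1>K_c$ and $A>0$, every $K>K_c$ close enough to $K_c$ satisfies
\[
I_K(\eps)>A\sup_{\tilde K\ge K_1}I_{\tilde K}(\eps)\qquad\text{for all sufficiently small }\eps .
\]
In particular, any couplings $K(\eps)$ that attain a fixed positive fraction of $\sup_{K>K_c}I_K(\eps)$ converge to $K_c$ as $\eps\to0$.
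\end{cor}

\begin{rem}
The leading terms do not depend on $\Omega,\alpha,\beta$ or $L$. The mechanism behind (i) is that the locked oscillators relax at the rates $\sqrt{R^2-x^2}$. These fill the interval $[\sqrt{R^2-1},R]$, which covers more and more time scales as $K\downarrow K_c$. Meanwhile the phases remain sorted by frequency, so the order parameters can read each time scale.
\end{rem}

For the lower bounds we perturb a constant mean field. Let $X$ be the Banach space of bounded Lipschitz functions $\eta:(-\infty,0]\to\mathbb C$, with norm $\|\eta\|_\infty+\operatorname{Lip}\eta$. Put
\[
\hat\eta(S)=\int_0^\infty e^{-Ss}\eta(-s)\,ds,\qquad S\in\Pi .
\]

\begin{lem}\label{lem:pert}
Let $K<K_1<H$, $R_1=R(K_1)$ and $h=R_1+\eta$. In case {\rm(U)}, fix a domain $D\supset[0,1]$ that is relatively compact in $\mathbb C\setminus[R_1^2,\infty)$. There is $\delta>0$ such that the following hold for $\|\eta\|_X<\delta$.
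\begin{itemize}
\item[\rm(a)] In case {\rm(U)}, $f_h(0,\lambda)$ extends from real $\eta$ and $\lambda\in[0,1]$ to a bounded holomorphic function of $\eta$ and $\lambda\in D$. With $S=\sqrt{R_1^2-\lambda}$, its value at $\eta=0$ is $f_1=1/(R_1+S)$, and its derivative there is $-f_1\hat\eta(S)$.
\item[\rm(b)] In case {\rm(G)}, $z_h(0,p)$ extends holomorphically to complex $\eta$ for $\Re p\ge1$, with $|z_h|\le H/\Re p$. With $S=\sqrt{p^2+R_1^2}$, its value at $\eta=0$ is $z_1=R_1/(p+S)$, and its derivative there is $pz_1\hat\eta(S)/R_1$.
\item[\rm(c)] If $\eta$ is real, then $h$ is the mean field of some $u\in\cU$ at coupling $K$.
\end{itemize}
\end{lem}

\begin{proof}
Note that $R<R_1<H$. By \eqref{meq} and \eqref{Ric}, the differences $\zeta=f_h-f_1$ and $\zeta=z_h-z_1$ satisfy, respectively,
\[
\dot\zeta=-S\zeta+\frac\lambda2\zeta^2-\eta(f_1+\zeta),\qquad \dot\zeta=-S\zeta-\frac{R_1}2\zeta^2+\frac\eta2\bigl(1-(z_1+\zeta)^2\bigr).
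\]
In both cases $\Re S\ge c$, and the other coefficients are bounded. The contraction principle in $L^\infty(-\infty,0)$ gives a solution $\zeta=O(\|\eta\|_\infty)$. It is holomorphic in $\eta$ and in the parameter, and it is Lipschitz in $\eta$ for the norm $\|\cdot\|_\infty$. Its linear part is the stated derivative, because $(1-z_1^2)/2=pz_1/R_1$.

In case (G), $|z_1|\le1-c$ for $\Re p\ge1$, so $|z_1+\zeta|\le1$. Thus \eqref{duh} holds, and for real $\eta$ the solution is that of Lemma \ref{lem:ric}. In case (U), $f_1+\zeta>0$ for real $\eta$ and small $\lambda<0$. This corresponds to $|z|<1$, so the solution equals $f_h$ there, and by analyticity on $[0,1]$. This proves (a) and (b).

It follows, using \eqref{contour} in case (G), that $\cR[R_1+\eta]$ is a Lipschitz function of real $\eta$ for the norm $\|\cdot\|_\infty$. Comparing $\eta$ with $0$ and with its own time shifts gives $\|\cR[h]-\cR[R_1]\|_X\le C\|\eta\|_X$. Hence $\kappa=h/\cR[h]$ satisfies $\|\kappa-K_1\|_X\le C\delta$. For small $\delta$, formula \eqref{recover} defines an element of $\cU$, and its mean field is $h$ by Lemma \ref{lem:echo}.
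\end{proof}

The next lemma is a quantitative form of Graves' theorem \cite{Gr}. We use the maximum norm on $\mathbb C^n$.

\begin{lem}\label{lem:graves}
Let $0<\delta\le1\le M$. Let $F:\{\|\eta\|_X<\delta\}\to\mathbb C^n$ be holomorphic, real for real $\eta$, and bounded by $M$. Suppose that each $v\in\mathbb R^n$ equals $F'(0)\eta$ for some real $\eta$ with $\|\eta\|_X\le M|v|$. Then the values of $F$ at real $\eta$ cover the cube with centre $F(0)$ and radius $\delta^2/(32M^3)$.
\end{lem}

\begin{proof}
Cauchy's estimate and the Schwarz lemma give $\|F'(\eta)-F'(0)\|\le8M\|\eta\|_X/\delta^2$ for $\|\eta\|_X\le\delta/2$. This is at most $1/(2M)$ on the ball of radius $a=\delta^2/(16M^2)$. Given $v$ in the cube, start from $\eta=0$. At each step, add to $\eta$ a preimage of the residual $v-F(\eta)$ under $F'(0)$, as in the hypothesis. Each step at least halves the residual. The total length of the steps is at most $2M|v-F(0)|\le a$, so the iteration stays in the ball and converges.
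\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap} (i)]
The equation for $k$ is \eqref{sc}. For a history $u$, we write $f$ and $\varphi$ for $f_h(0,\cdot)$ and $\varphi_h(0,\cdot)$. Let $\varsigma>0$ be small.

\smallskip
\noindent{\bf (I) A basis.} As in the entropy theory of analytic functions \cite{Er,KT}, we use a basis adapted to the domain of analyticity. Let $K_1>K_c$ and $R_1=R(K_1)$. With elliptic modulus $1/R_1$, put
\[
\Lambda(\vartheta)=\operatorname{sn}^2(\mathbf K\vartheta/\pi),\qquad \sigma=\frac{\pi\mathbf K'}{\mathbf K}=\frac1{2\cC(K_1)} .
\]
The function $\Lambda$ maps $[0,\pi]$ onto $[0,1]$. It maps the strip $|\Im\vartheta|<\sigma$ onto $\mathbb C\setminus[R_1^2,\infty)$, and there it identifies exactly the points $\pm\vartheta+2\pi\mathbb Z$. Hence $e_j(\Lambda(\vartheta))=\cos j\vartheta$ defines holomorphic functions on $\mathbb C\setminus[R_1^2,\infty)$ with $|e_j|\le e^{j\sigma}$. Since $e_j$ is the $j$-th Chebyshev polynomial of $e_1$, we also have $\|e_j\|_{C^1[0,1]}\le C(1+j)^2$.

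Let $D=\Lambda(\{|\Im\vartheta|<\sigma-\varsigma\})$. By Fourier expansion in $\vartheta$, a bounded holomorphic function $\psi$ on $D$ satisfies
\begin{equation}\label{coef}
\psi=\sum_{j\ge0}a_j[\psi]\,e_j,\qquad |a_j[\psi]|\le2\min\Bigl\{\sup_{[0,1]}|\psi|,\ e^{-j(\sigma-\varsigma)}\sup_D|\psi|\Bigr\}.
\end{equation}

\noindent{\bf (II) Comparison of distances.} We claim that
\begin{equation}\label{dist}
d(u,\tilde u)\le C\|Rf-R\tilde f\|_{C^1[0,1]},\qquad \sup_{[0,1]}|f-\tilde f|\le C\,d(u,\tilde u)^{1-\varsigma},
\end{equation}
where the first constant is uniform for $K$ bounded away from $K_c$.

By \eqref{stieltjes}, $R\varphi$ is bounded in every space $C^j[-1,1]$, and $R\varphi'\ge R/(2H)\ge(1-\beta)\pi/8$. These bounds are uniform in $u$ and in such $K$. For $\phi_s=\varphi+s(\tilde\varphi-\varphi)$,
\[
\frac d{ds}\int_{-1}^1e^{in\phi_s}dx=\int_{-1}^1\frac{R(\tilde\varphi-\varphi)}{R\phi_s'}\,\partial_x\bigl(e^{in\phi_s}\bigr)dx .
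\]
Integration by parts bounds this by $C\|R(\tilde\varphi-\varphi)\|_{C^1}$, independently of $n$. The first inequality follows.

For the second, $\|\varphi-\tilde\varphi\|_{L^1(g)}$ equals the $L^1$ distance between the distribution functions of $\varphi$ and $\tilde\varphi$. The difference of these is odd on $[-\pi,\pi]$, and its $n$-th Fourier coefficient has modulus at most $d/(2\pi |n|)$. Parseval's identity gives $\|\varphi-\tilde\varphi\|_{L^1}\le Cd$. Interpolation with the bound in $C^j$, for large $j$, gives $\|\varphi-\tilde\varphi\|_{C^1}\le Cd^{1-\varsigma}$. Since $f(x^2)=x^{-1}\tan(\varphi/2)$, the claim follows.

\smallskip
\noindent{\bf (III) Upper bound.} For all couplings $K\ge K_1$, formula \eqref{stieltjes} bounds $Rf$ on $D$ by one constant. Hence $|a_j[Rf]|\le Ce^{-j(\sigma-\varsigma)}$. Put $\eps'=\eps^{1+\varsigma}$ and $n=\lceil(1+\varsigma)\ell/(\sigma-\varsigma)\rceil$. Suppose that the coefficients $a_j[Rf]$ of two histories differ by at most $\eps'$ for all $j\le n$. Then \eqref{dist} gives $d\le Cn^3\eps'<\eps$ for small $\eps$. Therefore
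\[
\sup_{K\ge K_1}I_K(\eps)\le\sum_{j=0}^n\log\Bigl(1+\frac{Ce^{-j(\sigma-\varsigma)}}{\eps'}\Bigr)=\frac{(1+\varsigma)^2}{2(\sigma-\varsigma)}\,\ell^2+O(\ell).
\]
Letting $\varsigma\to0$ gives the upper bound with the constant $\cC(K_1)$, for every $K_1>K_c$.

\smallskip
\noindent{\bf (IV) Lower bound.} Now fix $K$ and take $K<K_1<H$. In the notation of Lemma \ref{lem:pert}, define
\[
F_j(\eta)=-e^{j\sigma}a_j\bigl[(R_1+S)^4(f_h-f_1)\bigr],\qquad0\le j<n .
\]
By \eqref{coef}, $|F|\le Ce^{n\varsigma}$. Moreover $F_j'(0)\eta=e^{j\sigma}a_j[(R_1+S)^3\hat\eta(S)]$.

The map $S\mapsto R_1^2-S^2$ sends $\Pi$ onto $\mathbb C\setminus[R_1^2,\infty)$. Hence
\[
e^{-j\sigma}(R_1+S)^{-3}e_j(R_1^2-S^2)
\]
is holomorphic in $\Pi$, real for real $S$, and bounded by $|R_1+S|^{-3}$. By Laplace inversion along lines $\Re S\downarrow0$, it equals $\hat\eta_j(S)$ for a real $\eta_j$ with $\|\eta_j\|_X\le C$. The vector $F'(0)\eta_j$ is the $j$-th unit vector. Thus Lemma \ref{lem:graves} applies with $M=Ce^{n\varsigma}$, and with $\delta$ independent of $n$.

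By Lemma \ref{lem:pert} (c), as $u$ ranges over $\cU$, the numbers $a_j[(R_1+S)^4f]$, $0\le j<n$, therefore fill a box with sides $ce^{-3n\varsigma-j\sigma}$. Choose a grid in this box with spacing $C\eps^{1-\varsigma}$. By \eqref{coef} and \eqref{dist}, the corresponding histories have mutual distances greater than $\eps$. With $n=\lfloor\ell/\sigma\rfloor$, we obtain
\[
I_K(\eps)\ge\sum_{j<n}\bigl((1-\varsigma)\ell-3n\varsigma-j\sigma-C\bigr)=\Bigl(\frac1{2\sigma}-\frac\varsigma\sigma-\frac{3\varsigma}{\sigma^2}\Bigr)\ell^2+O(\ell).
\]
Let $\varsigma\to0$ and then $K_1\downarrow K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cap} (ii)]
By \eqref{contour} with $\gamma=\sqrt j$ and \eqref{duh}, we have $|c_j|\le B_j:=(H\sqrt{e/j})^j$. Hence $I_K(\eps)\le\sum_j\log\lceil2B_j/\eps\rceil$. The terms vanish beyond an index $n\sim2\ell/\log\ell$, and up to it they equal $\ell-\frac j2\log j+O(j)$. Their sum is
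\begin{equation}\label{count}
n\ell-\tfrac14n^2\log n+O(n^2)=\bigl(1+o(1)\bigr)\frac{\ell^2}{\log\ell}.
\end{equation}

For the lower bound, fix $K_1\in(K,H)$ and let $n$ be large. In the notation of Lemma \ref{lem:pert}, define
\[
F_j(\eta)=j^{-1}n^{j/2}\langle z_h(0,\cdot)^j\rangle,\qquad1\le j\le n,
\]
where the bracket is given by \eqref{contour} with $\gamma=\sqrt n$. Then $|F|\le C^n$. We claim that for all real $b_j$ with $\sum|b_j|=1$ there is a real $\eta$ such that
\begin{equation}\label{dual}
\|\eta\|_X\le1,\qquad\Bigl|\sum_jb_jF_j'(0)\eta\Bigr|\ge C^{-n}.
\end{equation}
Assume this for the moment. By the separation theorem for convex sets, $F'(0)$ maps the real unit ball onto a set that contains the open cube of radius $C^{-n}$. So Lemma \ref{lem:graves} applies with $M=C^n$. By Lemma \ref{lem:pert} (c), the vectors $(c_1,\dots,c_n)$ fill a box with sides $C^{-n}n^{-j/2}$. For $n=\lfloor2\ell/\log\ell\rfloor$, a grid of spacing $2\eps$ in this box gives \eqref{count} as a lower bound.

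It remains to prove \eqref{dual}. Put $Q(w)=\sum b_jw^j$, and regard $z_1=R_1/(S+\sqrt{S^2-R_1^2})$ as a function of $S$. It is holomorphic for $\Re S>R_1$, with $|z_1|\le R_1/\Re S$. Since $p\,dp=S\,dS$ and $p^2=S^2-R_1^2$,
\[
\sum_jb_jF_j'(0)\eta=\frac{e^{-R_1^2/2}}{i\sqrt{2\pi}\,R_1}\int_{\Re S=\gamma}\Psi(S)\hat\eta(S)\,dS,\qquad\Psi(S)=Q(\sqrt n\,z_1)\,S\,e^{S^2/2}.
\]
For $\gamma\ge\sqrt n$, the integral of $|\Psi|$ over this line is at most $C^n\gamma e^{\gamma^2/2}$. Define the entire function
\[
J(\zeta)=\frac1{2\pi i}\int_{\Re S=\gamma}\frac{\Psi(S)}{S-\zeta}\,dS,\qquad\gamma>\max(R_1,\Re\zeta).
\]
For each fixed $a$, it is bounded by $C(a)^n$ on the disc $|\zeta|\le a\sqrt n$.

Let $A\ge2$ and $A\sqrt n\le\zeta\le2A\sqrt n$. Moving the line to $\Re S=\sqrt n$ gives $|J(\zeta)-\Psi(\zeta)|\le C^n$, with $C$ independent of $A$. For these $\zeta$, the values of $\sqrt n\,z_1(\zeta)$ cover the interval $[R_1/(3A),R_1/(2A)]$. The maximum of $|Q|$ on the unit circle is at least $1/n$. By Bernstein's bound on the growth of a polynomial off an interval, the maximum of $|Q|$ on our interval is at least $(CA)^{-n}$. Hence $|\Psi(\zeta)|\ge(CA)^{-n}e^{A^2n/2}$ for some such $\zeta$. Fix $A$ so large that this implies $|J(\zeta)|\ge1$.

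Apply Hadamard's three circles theorem with centre $-2\sqrt n$ and radii $\sqrt n$, $(2A+2)\sqrt n$ and $(4A+4)\sqrt n$. It gives a point $\zeta_0$ with
\[
|\zeta_0+2\sqrt n|\le\sqrt n,\qquad |J(\zeta_0)|\ge C^{-n}.
\]
The function $\eta(\tau)=e^{-\zeta_0\tau}$ has $\|\eta\|_X\le1+3\sqrt n$ and $\hat\eta(S)=1/(S-\zeta_0)$. After normalization, its real or its imaginary part satisfies \eqref{dual}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edge}]
The modulus $k$ decreases strictly in $K$, while $\mathbf K/\mathbf K'$ increases strictly in $k$. Put $k'=\sqrt{1-k^2}$. As $K\downarrow K_c$, we have $\mathbf K\sim\log(1/k')$, $\mathbf K'\to\pi/2$ and
\[
\frac1{K_c}-\frac1K=\int_k^1\sqrt{1-s^2}\,ds\sim\frac{k'^3}3 .
\]
This gives the asymptotics of $\cC$. For the other assertions, choose $K$ with $\cC(K)>A\,\cC(K_1)$ and apply Theorem \ref{thm:cap} (i).
\end{proof}

In summary:
\begin{itemize}
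\item For both distributions, the bifurcation point is the threshold for universality.
\item For the uniform distribution, the capacity at high precision is greatest just after the bifurcation.
\item For the Gaussian distribution, all couplings $K>K_c$ have the same capacity to leading order. It is smaller than in the uniform case by a factor of order $\log\log(1/\eps)$.
\end{itemize}

\section{Prediction task}\label{sec:pred}

Let $\mathcal S$ be a set of signals that is invariant under time shifts and closed under locally uniform convergence. We call it \emph{deterministic} if two of its elements that agree on $(-\infty,0]$ agree on $\mathbb R$.

\begin{thm}
Let $K>K_c$, let $\mathcal S$ be deterministic, and let $\Delta t,\eps>0$. There are a readout \eqref{readout} and a time $T$ such that the reservoir started from $\rho_*$ satisfies
\[
|y(t)-u(t+\Delta t)|<\eps\qquad\text{for all }u\in\mathcal S\text{ and all }t\ge T .
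\]
\end{thm}

\begin{proof}
The map $u\mapsto u_0$ is continuous and injective on the compact set $\mathcal S$. Hence $u(\Delta t)$ is a continuous function of $u_0$ on a closed subset of $\cU$. Extend it to $\cU$ by Tietze's theorem and apply Corollary \ref{cor:univ}.
\end{proof}

The closure of the shifts of an almost periodic signal is deterministic, because an almost periodic function that vanishes on a half-line is zero. For such signals, \cite[Section 5]{CTS} adapts $\Omega$ to an almost period and obtains a bound whose constant depends on the number of almost periods. Here the reservoir is fixed and the bound is uniform in time. The theorem also covers a suitably scaled analytic observable on a compact invariant set of an analytic vector field, such as a coordinate on the Lorenz attractor. These signals are analytic in $t$, so they form a deterministic set.

\section{Finitely many oscillators}\label{sec:finite}

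\begin{thm}
In case {\rm(U)}, let $K>K_c$, $\cF\in C(\cU)$ and $\eps>0$. There are a readout \eqref{readout} and numbers $T,\delta>0$ with the following property. Suppose that $N\ge1/\delta$ and that, with $x_i=-1+2i/N$,
\[
|\omega_i-\Omega-x_i|\le\delta,\qquad|\theta_i(0)-\arcsin(x_i/R)|\le\delta\qquad(1\le i\le N).
\]
Then the output of the finite system \eqref{KMu} satisfies $|y(t)-\cF(u_t)|<\eps$ for all signals $u$ and all $t\ge T$.
\end{thm}

By the Glivenko--Cantelli theorem, independent uniform frequencies, listed in increasing order, almost surely satisfy the first condition for all large $N$.

\begin{proof}
Take the readout and the time $T$ from Corollary \ref{cor:univ} with accuracy $\eps/2$. Let $\varphi$ be the solution of \eqref{phieq} with $\varphi(0,x)=\arcsin(x/R)$. By the proof of Theorem \ref{thm:main} (i) and Lemma \ref{lem:lock}, it satisfies the hypothesis of Lemma \ref{lem:coer} at all times.

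Represent the finite system, in the variables $(\varphi,\tau)$, by the step function $\varphi^N$ that equals the $i$-th phase on $(x_{i-1},x_i]$. It solves \eqref{phieq} with the term $x$ replaced by a step function within $3\delta$ of $x$. Let $\xi$ be $\varphi^N-\varphi$ minus its mean. Then $\|\xi(0)\|_\infty\le C\delta$, and
\[
\dot\xi=-\kappa\cL_\varphi\xi+e,\qquad\int e=0,\qquad\|e\|_\infty\le C\bigl(\delta+\|\xi\|_\infty^2\bigr).
\]
By Lemma \ref{lem:coer}, solutions of the homogeneous equation with mean zero decay exponentially in $L^2$. They also decay exponentially in $L^\infty$, because
\[
\Bigl|\cL_\varphi\xi-\Bigl(\cos\varphi\int\cos\varphi\Bigr)\xi\Bigr|\le\|\xi\|_2,\qquad\cos\varphi\int\cos\varphi\ge1-R^{-2}.
\]
The constants depend neither on the signal nor on the starting time. By Duhamel's formula, $a(\tau)=\sup_{0\le s\le\tau}\|\xi(s)\|_\infty$ satisfies $a\le C(\delta+a^2)$. For small $\delta$, continuity gives $a\le2C\delta$ for all $\tau\geq 0$.

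Since $q_n$ is invariant under rotation, its values for the finite and the infinite system differ by at most $Cn\delta$ at all times. Choose $\delta$ so small that the two outputs differ by less than $\eps/2$.
\end{proof}

\end{document}
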